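# Batching with an Arbitrary Distribution in Monotone Finite-Sum Variational Inequalities: Round Complexity up to One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone finite-sum variational inequalities with $n$ mean-square Lipschitz terms. In each round the solver can evaluate only the terms in a batch, drawn independently from a known but arbitrary distribution. Let $\sigma(t)$ be the smallest worst-case standard deviation of an unbiased linear estimate of a mean from $t$ batches. After one pass over the data, our method reaches expected gap $\varepsilon$ in $O((1+\sum_t\sigma(t))/\varepsilon)$ rounds. In high dimension, every randomized method needs $\Omega((1+\max_t t\sigma(t))/\varepsilon)$ rounds. These bounds differ by at most a factor $O(\log n)$ for every batch distribution, and they match for uniform and sharded batches. Some gap between them is unavoidable: when a batch is a random row and column of an array of terms, the optimal coefficient of $1/\varepsilon$ is $\Theta(\sqrt{\log n})$, although $\max_t t\sigma(t)\le 1$.

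**Keywords:** variational inequalities · finite-sum problems · batching · arbitrary sampling · lower bounds

## 1 Introduction

The problem studied here is to find $x^*\in\mathbb R^d$ such that

$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge 0\quad\text{for all }x,\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}$$

where $F$ is monotone and $g$ is convex. It includes convex minimization and convex-concave saddle point problems.

Stochastic methods see the sum through batches. Suppose that a batch consists of $b$ independent uniform indices. Pichugin, Pechin, Beznosikov and Gasnikov [13] showed that $O((1+\sqrt n/b)/\varepsilon)$ batches then suffice, so batching is free up to $b=\sqrt n$. Often, however, the storage system or the structure of the objective determines the batches.

**Example 1 (Shards).** The terms are divided equally among $s$ machines. In each round one uniformly random machine responds. It processes each of its terms independently with probability $bs/n$, where $1\le b\le n/s$.

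**Example 2 (Pairs).** The terms are indexed by the cells of an $m\times m$ array, as in a pairwise loss, so $n=m^2$. A batch is the union of one row and one column, chosen independently and uniformly.

In both examples (with $s,m\ge2$), an estimate from one batch has worst-case variance of constant order, however large the batch is. The argument of [13] needs variance of order $1/b$. This leads to our question:

> *For a given distribution of batches, how many batches are necessary and sufficient to solve (1)?*

**Our contribution and related works.** We answer this question up to one factor $\log n$. The answer covers independent batches from any known distribution, mean-square Lipschitz terms and Euclidean space of unrestricted dimension. It is expressed through the error $\sigma(t)$ of estimating the mean of $n$ numbers from $t$ batches.

- Theorem 1 gives a method whose rate is governed by $\Gamma=\sum_t\sigma(t)$.
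- Theorem 2 gives a lower bound governed by $\Gamma_*=\max_t t\sigma(t)$. It covers randomized methods without a linear-span assumption.
- Theorem 3 determines the exact order for Example 2. Its lower bound combines many time scales and shows that $\Gamma_*$ alone cannot be the answer.

**Table 1.** Coefficient of $\bar LD^2/\varepsilon$ in the number of rounds. Notation is given in Section 2. For [1], a full evaluation of $F$ is charged $t_{\rm cov}$ rounds.

| Batches | Alacaoglu and Malitsky [1] | Pichugin et al. [13] | This paper |
|---|---|---|---|
| $b$ uniform indices | $\tilde O(\sqrt{n/b})$ | $O(1+\sqrt n/b)$ | $\Theta(1+\sqrt n/b)$ |
| Shards | $\tilde O(\sqrt{n/b})$ | not covered | $\Theta(\sqrt s+\sqrt n/b)$ |
| Row and column | $\tilde O(n^{1/4})$ | not covered | $\Theta(\sqrt{\log n})$ |
| Arbitrary | $O((1+\sigma(1))\sqrt{t_{\rm cov}})$ | not covered | $\Omega(1+\Gamma_*)$, $O(1+\Gamma)$ |

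The closest works are [1,11,13] and the non-Euclidean extension [14]. When the solver chooses the indices, lower bounds for linear-span methods are known for the gap [9] and for the residual [21]. Upper bounds for nonuniform or arbitrary sampling appear in [6,7,15], and Markovian sampling is studied in [3,8]. Chen, Valiant and Valiant [4] studied worst-case mean estimation under a known sampling distribution. Our $\sigma(t)$ is an unbiased, mean-square-normalized version of their error.

Several ingredients are borrowed. The method uses the optimistic step of [12], negative momentum and averaged reference points [1,2], and nested reference points, used in [20] for nonconvex minimization. The lower bound uses creation operators, familiar from free probability [18], and a random rotation argument in the spirit of [5,19].

## 2 Problem Setup and Assumptions

For a family $f=(f_1,\dots,f_n)$ of numbers or Euclidean vectors, write $\bar f=\frac1n\sum_if_i$ and $\|f\|_n^2=\frac1n\sum_i\|f_i\|^2$. For $A\subseteq[n]$, put $\pi(A)=|A|/n$.

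**Assumption 1.**

- The function $g$ is proper, convex and lower semicontinuous, and its proximal operator is available.
- The operator $F:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, with $L>0$.
- For all $x,y$, we have $\frac1n\sum_i\|F_i(x)-F_i(y)\|^2\le\bar L^2\|x-y\|^2$.
- A compact set $\mathcal C$ contains a solution and lies within distance $D$ of the starting point $x^0\in\operatorname{dom}g$.

One can always take $L=\bar L$. Accuracy is measured by

$$\operatorname{Gap}(x)=\sup_{u\in\mathcal C}\,[\langle F(u),x-u\rangle+g(x)-g(u)].$$

**Assumption 2.** The batches $S_1,S_2,\ldots\subseteq[n]$ are independent copies of a random set $S$ with known distribution. Every $p_i=\mathbb P(i\in S)$ is positive.

Put $p=\min_ip_i$ and $U_t=S_1\cup\dots\cup S_t$. Let $t_{\rm cov}$ be the expectation of the first $t$ with $U_t=[n]$.

In round $t$, an algorithm sees $S_t$, chooses several points simultaneously, and receives the values of all $F_i$, $i\in S_t$, at these points. The number of points may be any function of $t$ that does not depend on the dimension.

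Fix the batch distribution, $\bar L$ and $D$. Let $N(\varepsilon)$ be the infimum of the worst-case expected number of rounds, over randomized algorithms that guarantee $\mathbb E\operatorname{Gap}\le\varepsilon$ on all such problems in all dimensions.

A **$t$-rule** is a vector $a=a(S_1,\dots,S_t)\in\mathbb R^n$ supported on $U_t$, with $\mathbb Ea_i=1/n$ for all $i$. Define

$$\sigma(t)^2=\min_{a}\max_{\|f\|_n\le1}\mathbb E\Big|\sum_ia_if_i-\bar f\Big|^2,\qquad \Gamma=\sum_{t\ge1}\sigma(t),\qquad\Gamma_*=\max_{t\ge1}t\,\sigma(t). \tag{2}$$

This is a coercive finite-dimensional convex problem, so the minimum is attained. The function $\sigma$ is nonincreasing. Applied coordinatewise, a rule has the same guarantee for vector families.

We record two elementary bounds. Put $\kappa(t)^2=(1-p)^t/(1-(1-p)^t)$. For every nonempty $A\subseteq[n]$,

$$\sigma(t)\le\kappa(t),\qquad 1+\Gamma_*\ge\frac{\sqrt{\pi(A)}}{4\,\mathbb P(S\cap A\ne\emptyset)}. \tag{3}$$

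The first follows from the triangle inequality for the Horvitz–Thompson rule [10], $a_i=\mathbf 1\{i\in U_t\}/(n\mathbb P(i\in U_t))$.

For the second, let $p_A$ be the probability in the denominator. We may assume $p_A\le1/2$ and take $t=\lfloor1/(2p_A)\rfloor\ge1/(4p_A)$. Any rule applied to $\mathbf 1_A/\sqrt{\pi(A)}$ has mean $\sqrt{\pi(A)}$ and vanishes with probability at least $1/2$. Its variance is therefore at least $\pi(A)$.

## 3 Main Part

The method keeps a reference point for every time scale $2^j$. It estimates the change of $F$ between consecutive reference points from $2^j$ batches. All scales share the same batches. Each scale also has its own negative momentum, with weight proportional to its estimation error $\sigma(2^j)$.

Let $K=2^J\ge2$ be the number of iterations. Define the blocks $B_{j,q}=\{k:\lfloor k/2^j\rfloor=q\}$ and the reference points

$$w_{j,q}=2^{-j}\sum_{k\in B_{j,q-1}}x^{k+1}\quad(q\ge1),\qquad w_{j,q}=x^0\quad(q\le0).$$

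Thus $w_{0,k}=x^k$, and $w_{j,q}$ is known when $B_{j,q}$ starts. Put

$$f_i^{j,q}=F_i(w_{j,q-1})-F_i(w_{j+1,\lfloor q/2\rfloor-1}).$$

Both points are known when $B_{j,q-1}$ starts, and $f^{j,q}=0$ for $q\le1$.

**Algorithm 1. Optimistic Method with Multiscale Momentum**

**Parameters:** weights $\gamma_0,\dots,\gamma_{J-1}$ with sum $\gamma$, and a $2^j$-rule for each $j<J$.

**Initialization:** spend rounds until every index has appeared, and compute $F(x^0)$. Set $x^{-1}=x^0$ and $G_{j,0}=0$.

For $k=0,\dots,K-1$, with $q_j=\lfloor k/2^j\rfloor$:

1. Receive one batch. On it, evaluate $F_i(x^k)-F_i(x^{k-1})$ and all $f_i^{j,q_j+1}$.
2. Apply the $1$-rule to the first family, obtaining $G^k$.
3. Set $\Delta^k=F(x^0)+\sum_{j<J}G_{j,q_j}+2G^k$.
4. Set $x^{k+1}=\operatorname{prox}_{g/\gamma}\big(\gamma^{-1}(\sum_{j<J}\gamma_jw_{j,q_j}-\Delta^k)\big)$.
5. For each block $B_{j,q_j}$ that ends now, apply the $2^j$-rule to $f^{j,q_j+1}$ on the batches of that block. Call the result $G_{j,q_j+1}$.

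**Output:** $\bar x^K=\frac1K\sum_{k=1}^Kx^k$.

Each iteration uses one round, one proximal step and at most $2\log_2K+2$ query points.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with rules attaining (2) and with $\gamma_j=20\bar L\sigma(2^j)+2L\,\mathbf 1\{j=0\}$. It uses $t_{\rm cov}+K$ rounds in expectation, and*

$$\mathbb E\operatorname{Gap}(\bar x^K)\le\frac{(L+25\bar L\,\Gamma)D^2}{K}.$$

The proof is in Appendix A. It also applies to suboptimal rules, with $\sigma$ replaced by any nonincreasing bound on their errors.

**Theorem 2.** *There is a universal $c>0$ such that, for every batch distribution satisfying Assumption 2 and every $0<\varepsilon\le\bar LD^2/128$,*

$$N(\varepsilon)\ge c\Big(t_{\rm cov}+(1+\Gamma_*)\frac{\bar LD^2}{\varepsilon}\Big).$$

*The hard problems are affine, with $g$ the indicator of a ball. Their terms are $L_i$-Lipschitz with $\frac1n\sum_iL_i^2\le\bar L^2$.*

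The proof is in Appendix B. The last condition is the form of the Lipschitz assumption used in [13].

**Corollary 1.** *Under the conditions of Theorem 2, for universal constants $c,C>0$,*

$$c\Big(t_{\rm cov}+(1+\Gamma_*)\frac{\bar LD^2}{\varepsilon}\Big)\le N(\varepsilon)\le t_{\rm cov}+C\log(2n)\,(1+\Gamma_*)\frac{\bar LD^2}{\varepsilon}.$$

*Proof.* By (3), $1/(p\sqrt n)\le4(1+\Gamma_*)$. Split the sum $\Gamma$ into three ranges.

- For $t\le1/(pn)$, use $\kappa(t)\le(pt)^{-1/2}$. This range contributes at most $2/(p\sqrt n)$.
- For $t>\ln(2n)/p$, use $\kappa(t)\le\sqrt2e^{-pt/2}$. This range contributes at most $3/(p\sqrt n)$.
- In between, use $\sigma(t)\le\Gamma_*/t$. This range contributes $O(\Gamma_*\log(2n))$.

Now apply Theorems 1 and 2. ∎

The logarithm in the upper bound cannot be replaced by a constant.

**Theorem 3.** *For Example 2 with $m\ge2$, we have $\Gamma_*\le1$. Nevertheless, for $0<\varepsilon\le\bar LD^2/128$,*

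$$N(\varepsilon)=\Theta\Big(t_{\rm cov}+\sqrt{\log n}\;\frac{\bar LD^2}{\varepsilon}\Big).$$

The proof is in Appendix C.

## 4 Examples

We evaluate the bounds with explicit rules, using $\sum_{t\ge1}(e^{\alpha t}-1)^{-1/2}=O(1/\alpha)$.

**Uniform batches.** Let a batch consist of $b$ independent uniform indices. The indicators $\mathbf 1\{i\in U_t\}$ are exchangeable and nonpositively correlated. If their mean is $P$, their covariance matrix therefore has norm at most $2P(1-P)$. The Horvitz–Thompson rule gives

$$\sigma(t)^2\le\frac{2}{n(e^{bt/n}-1)},\qquad\Gamma=O(\sqrt n/b). \tag{4}$$

Theorem 1 thus recovers the iteration count $(L+\bar L\sqrt n/b)D^2/\varepsilon$ of [13], with logarithmically many points per batch instead of three. Applying (3) to a singleton gives the matching lower bound in Table 1.

**Shards.** In Example 1, put $\alpha=bs/n$. The number $T$ of visits to a given shard is binomial with parameters $t$ and $1/s$. Let $P=\mathbb P(T>0)$. Give each observed index of that shard the weight $1/(nP(1-(1-\alpha)^T))$. This is a $t$-rule.

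Condition on the visit counts and apply (4) to the shard means. This yields

$$\sigma(t)^2\le\frac{2}{s(e^{t/s}-1)}+\frac1{nP^2}\,\mathbb E\frac{\mathbf 1\{T>0\}}{e^{\alpha T}-1}.$$

For $t\le s$, the last term is at most $1/(bsP)\le2/t$. For $t>s$, we have $P\ge1/2$ and $\mathbb P(T<t/(2s))\le e^{-t/(8s)}$, so it is at most

$$\frac4{n(e^{bt/(2n)}-1)}+\frac4{bs}e^{-t/(8s)}.$$

Hence $\Gamma=O(\sqrt s+\sqrt n/b)$. Applying (3) to a shard and to a singleton gives the matching lower bound. For $\varepsilon\le\bar LD^2/128$,

$$N(\varepsilon)=\Theta\Big(t_{\rm cov}+\Big(\sqrt s+\frac{\sqrt n}b\Big)\frac{\bar LD^2}\varepsilon\Big).$$

The speedup in the second term is linear in $b$ up to $b=\sqrt{n/s}$ and then stops.

**A bound from pair probabilities.** For any batch distribution, put

$$C_{ik}=\frac{\mathbb P(i,k\in S)}{p_ip_k}-1,\qquad\chi^2=\max_i\frac1n\sum_kC_{ik}^2.$$

Let $\omega_i$ and $\omega_i'$ be the averages of $\mathbf 1\{i\in S\}/p_i-1$ over two disjoint groups of $\lfloor t/2\rfloor$ batches. Both equal $-1$ when $i\notin U_t$, so $a_i=(1-\omega_i\omega_i')/n$ is a $t$-rule. Its error has the product form familiar from doubly robust estimation [16].

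The covariance matrix of $a$ has entries $C_{ik}^2/(n\lfloor t/2\rfloor)^2$, which gives $\sigma(t)\le\chi/\lfloor t/2\rfloor$ for $t\ge2$. Also $\sigma(1)^2\le\|C\|_F/n\le\chi$. Therefore $\Gamma_*\le1+3\chi$. These rules require only the probabilities $p_i$.

## 5 Conclusion

For independent batches from a known distribution, a scalar estimation problem determines the dimension-free round complexity of (1) within a factor $O(\log n)$. The order is exact for uniform, sharded and row-and-column batches.

Two questions remain open. We do not have a formula that is exact up to constants for every distribution. We also count only rounds: the convex problem (2) may be exponentially large, and we do not claim that optimal rules can always be computed efficiently.

## References

1. Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. COLT (2022)
2. Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. STOC (2017)
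3. Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., Moulines, E.: First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938
4. Chen, J., Valiant, G., Valiant, P.: Worst-case analysis for randomly collected data. NeurIPS (2020)
5. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. FOCS (2023)
6. Choudhury, S., Gorbunov, E., Loizou, N.: Single-call stochastic extragradient methods for structured non-monotone variational inequalities. arXiv:2302.14043
7. Diakonikolas, J.: A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979
8. Even, M.: Stochastic gradient descent under Markov-chain sampling schemes. arXiv:2302.14428
9. Han, Y., Xie, G., Zhang, Z.: Lower complexity bounds of finite-sum optimization problems: the results and construction. JMLR 25(2) (2024)
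10. Horvitz, D., Thompson, D.: A generalization of sampling without replacement from a finite universe. JASA 47 (1952)
11. Kovalev, D., Beznosikov, A., Sadiev, A., Persiianov, M., Richtárik, P., Gasnikov, A.: Optimal algorithms for decentralized stochastic variational inequalities. arXiv:2202.02771
12. Malitsky, Y., Tam, M.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. 30(2) (2020)
13. Pichugin, A., Pechin, M., Beznosikov, A., Gasnikov, A.: Optimal analysis of method with batching for monotone stochastic finite-sum variational inequalities. arXiv:2401.07858
14. Pichugin, A., Pechin, M., Beznosikov, A., Novitskii, V., Gasnikov, A.: Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728
15. Qian, X., Qu, Z., Richtárik, P.: SAGA with arbitrary sampling. ICML (2019)
16. Robins, J., Li, L., Tchetgen, E., van der Vaart, A.: Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2 (2008)
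17. Sion, M.: On general minimax theorems. Pacific J. Math. 8 (1958)
18. Voiculescu, D., Dykema, K., Nica, A.: Free Random Variables. AMS (1992)
19. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
20. Zhou, D., Xu, P., Gu, Q.: Stochastic nested variance reduction for nonconvex optimization. NeurIPS (2018)
21. Zhou, Q.: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038

## Appendix A. Proof of Theorem 1

Put $\beta_j=2^j\gamma_j$, $d_{j,q}=w_{j,q}-w_{j,q-1}$ and $V_j=\sum_{q=1}^{K/2^j}\|d_{j,q}\|^2$. Other sums over $q$ run from $0$ to $K/2^j-1$. We first prove two pathwise lemmas.

**Lemma 1.** *Let all $\gamma_j\ge0$ and $\gamma_0\ge L$. Write $\Delta^k=2F(x^k)-F(x^{k-1})+e^k$. Then*

$$K\operatorname{Gap}(\bar x^K)\le\frac12\sum_j\beta_j(D^2-V_j)+LV_0+\sup_{u\in\mathcal C}\sum_k\langle e^k,u-x^{k+1}\rangle.$$

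*Proof.* The point $x^{k+1}$ minimizes $\langle\Delta^k,x\rangle+g(x)+\sum_j\frac{\gamma_j}2\|x-w_{j,q_j}\|^2$. By strong convexity,

$$\langle\Delta^k,x^{k+1}-u\rangle+g(x^{k+1})-g(u)\le\sum_j\frac{\gamma_j}2\big(\|w_{j,q_j}-u\|^2-\|x^{k+1}-u\|^2-\|x^{k+1}-w_{j,q_j}\|^2\big).$$

By Jensen's inequality, the $j$th term summed over $k\in B_{j,q}$ is at most

$$\frac{\beta_j}2\big(\|w_{j,q}-u\|^2-\|w_{j,q+1}-u\|^2-\|d_{j,q+1}\|^2\big).$$

For $u\in\mathcal C$, the right sides therefore sum to at most $\frac12\sum_j\beta_j(D^2-V_j)-\frac{\beta_0}2\|x^K-u\|^2$.

Let $\delta^k=F(x^k)-F(x^{k-1})$, so $\delta^0=0$. Then $2F(x^k)-F(x^{k-1})=F(x^{k+1})+\delta^k-\delta^{k+1}$, and

$$\sum_k\langle\delta^k-\delta^{k+1},x^{k+1}-u\rangle=-\langle\delta^K,x^K-u\rangle+\sum_k\langle\delta^k,x^{k+1}-x^k\rangle\ge-\frac L2\|x^K-u\|^2-LV_0.$$

Combine the two estimates, and use monotonicity of $F$ and convexity of $g$. ∎

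**Lemma 2.** $\sum_q\|f^{j,q}\|_n^2\le\frac{25}4\bar L^2V_j$.

*Proof.* We have $w_{j+1,r}=\frac12(w_{j,2r-1}+w_{j,2r})$. The two points defining $f^{j,q}$ thus differ by $d_{j,q-1}+\frac12d_{j,q-2}$ for even $q$. For odd $q$, they differ by $d_{j,q-1}+d_{j,q-2}+\frac12d_{j,q-3}$. Apply Assumption 1 and the triangle inequality in $\ell_2$. ∎

*Proof of Theorem 1.* Put $s_j=2^j\bar L\sigma(2^j)$. The sum $\sum_j\bar f^{j,q_j}$ telescopes to $F(x^{k-1})-F(x^0)$. Hence

$$e^k=\sum_j2^{-j}\xi_{j,q_j}+\zeta^k,\qquad\xi_{j,q}=2^j(G_{j,q}-\bar f^{j,q}),\qquad\zeta^k=2(G^k-\delta^k).$$

We bound each level separately, so correlations between levels do not matter.

The vector $\xi_{j,q}$ is known at the end of $B_{j,q-1}$. It has mean zero given the history before that block, and this history determines $w_{j,q-1}$. For fixed $j$, the $\xi_{j,q}$ are therefore martingale differences. By Lemma 2,

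$$\sum_q\mathbb E\|\xi_{j,q}\|^2\le\tfrac{25}4s_j^2\,\mathbb EV_j.$$

Level $j$ contributes $\sum_q\langle\xi_{j,q},u-w_{j,q+1}\rangle$ to the last term of Lemma 1. Write

$$u-w_{j,q+1}=(u-x^0)+(x^0-w_{j,q-1})-(d_{j,q}+d_{j,q+1}).$$

The middle part contributes zero in expectation. By Cauchy–Schwarz, the expected supremum is at most

$$\tfrac52s_jD\sqrt{\mathbb EV_j}+5s_j\mathbb EV_j\le\tfrac54s_jD^2+\tfrac{25}4s_j\mathbb EV_j. \tag{5}$$

The $\zeta^k$ are martingale differences with $\sum_k\mathbb E\|\zeta^k\|^2\le4s_0^2\mathbb EV_0$. Splitting $u-x^{k+1}$ at $x^0$ and $x^k$ bounds their contribution by

$$s_0D^2+3s_0\mathbb EV_0. \tag{6}$$

Since $\beta_j=20s_j+2L\mathbf 1\{j=0\}$, every $\mathbb EV_j$ has a nonpositive total coefficient in Lemma 1. Thus

$$K\,\mathbb E\operatorname{Gap}(\bar x^K)\le\Big(L+\tfrac{49}4\sum_js_j\Big)D^2.$$

Finally, $\sum_js_j\le2\bar L\Gamma$ because $\sigma$ is nonincreasing. ∎

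## Appendix B. Proof of Theorem 2

For a family $h$ of vectors in a finite-dimensional Euclidean space, let

$$d_h(U)=\operatorname{dist}\big(\bar h,\operatorname{span}\{h_i:i\in U\}\big).$$

Call $(t_0,\theta,h)$ *admissible* if $t_0\ge0$ is an integer, $\theta>0$, $\|h\|_n\le1$ and $\mathbb P(d_h(U_{t_0})\ge\theta)\ge1/2$. Then $\theta\le1$. Also $t_0+1\le2t_{\rm cov}$, because $d_h([n])=0$.

Let $\Phi$ be the supremum of $(t_0+1)\theta$ over admissible triples. Taking $t_0=0$ and $h\equiv1$ shows that $\Phi\ge1$.

**Lemma 3.** $\Gamma_*\le47\Phi$.

*Proof.* Fix $t\ge1$. The Gram matrices of families with $\|h\|_n\le1$ form the compact convex set $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le n\}$. Our objectives are continuous, linear in $\Sigma$, and convex in a weight function that ranges over an affine space. By the minimax theorem [17], we may exchange the infimum over weights and the maximum over $\Sigma$.

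*Step 1: a biased estimate.* For every $s\ge1$, we have $\mathbb P(d_h(U_s)>\Phi/s)\le1/2$. Take $k\le t$ disjoint groups of $\lfloor t/k\rfloor\ge t/(2k)$ batches. By independence,

$$\mathbb P(d_h(U_t)>2k\Phi/t)\le2^{-k}.$$

This also holds for $k>t$, since $d_h\le1$. Hence $\mathbb Ed_h(U_t)^2\le24\Phi^2/t^2$. By minimax, there are weights $a^0$ supported on $U_t$ such that, with $\eta=5\Phi/t$,

$$\mathbb E|\langle a^0,f\rangle-\bar f|^2\le\eta^2\|f\|_n^2\quad\text{for all }f\in\mathbb R^n.$$

*Step 2: removing the bias.* Let $r=\frac1n\mathbf 1-\mathbb Ea^0$. First suppose that the $h_i$ are linearly independent, with Gram matrix $\Sigma$. Let $\Sigma_U^{-1}$ be the inverse of its $U\times U$ submatrix, padded with zeros. Put

$$\mathcal I=\mathbb E\Sigma_{U_t}^{-1}\succ0,\qquad a^1=\Sigma_{U_t}^{-1}\mathcal I^{-1}r.$$

Then $a^1$ is supported on $U_t$ and $\mathbb Ea^1=r$. Moreover,

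$$\mathbb E\Big\|\sum_ia_i^1h_i\Big\|^2=r^\top\mathcal I^{-1}r=\max_{z^\top\mathcal Iz\le1}\langle r,z\rangle^2.$$

Fix such a $z$. Since $z^\top\Sigma_U^{-1}z\ge z_i^2/\|h_i\|^2$ for $i\in U$, the variable $Y=\max_{i\in U_t}|z_i|/\|h_i\|$ satisfies $\mathbb EY^2\le1$. Partition the indices into

$$A_0=\{i:|z_i|\le2\|h_i\|\},\qquad A_k=\{i:2^k<|z_i|/\|h_i\|\le2^{k+1}\}\quad(k\ge1).$$

Put $z^k=z\mathbf 1_{A_k}$ and $P_k=\mathbb P(U_t\cap A_k\ne\emptyset)$. For $k\ge1$, we have $P_k\le\mathbb P(Y>2^k)$. Thus $P_k\le4^{-k}$ and $\sum_{k\ge1}4^kP_k\le4/3$.

Now $\langle r,z^k\rangle=\mathbb E[\bar z^k-\langle a^0,z^k\rangle]$. For $k=0$, its absolute value is at most $2\eta$. For $k\ge1$, separate the cases in which $U_t$ misses and meets $A_k$:

$$|\langle r,z^k\rangle|\le|\bar z^k|+\sqrt{P_k}\,\eta\,2^{k+1}\|h\mathbf 1_{A_k}\|_n.$$

By Cauchy–Schwarz, the second terms sum to at most $3\eta$.

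A run of $4^kt/2$ batches misses $A_k$ with probability at least $1/2$. For nonempty $A_k$, apply the definition of $\Phi$ to $\mathbf 1_{A_k}/\sqrt{\pi(A_k)}$. It gives $\sqrt{\pi(A_k)}\le2\cdot4^{-k}\Phi/t$. Therefore

$$\sum_{k\ge1}|\bar z^k|\le\sum_{k\ge1}2^{k+1}\sqrt{\pi(A_k)}\le4\Phi/t.$$

Altogether, $|\langle r,z\rangle|\le29\Phi/t$.

For a general family, apply this argument to $(h_i,e_i)/\sqrt2$, where the $e_i$ are orthonormal. This loses a factor $\sqrt2$. By minimax, a single $a^1$ with mean $r$ satisfies $\mathbb E\langle a^1,f\rangle^2\le(42\Phi/t)^2\|f\|_n^2$ for all $f$. Then $a^0+a^1$ is a $t$-rule with error at most $47\Phi/t$. ∎

From now on, $x^0=0$, $\mathcal C$ is the ball of radius $D$ about the origin, and $g$ is its indicator. For affine terms $F_i(x)=A_ix-\mathbf c$ and a batch sequence, define

$$\mathcal K_0=\operatorname{span}\{\mathbf c\},\qquad\mathcal K_s=\mathcal K_{s-1}+\sum_{i\in S_s}A_i\mathcal K_{s-1}.$$

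The next lemma builds a chain with links of many lengths. Each link is hidden by a perturbation that averages to zero.

**Lemma 4.** *Let $h$ be a family in a finite-dimensional space $H$, with $\bar h=0$ and $\|h\|_n\le1$. Let $\theta_0,\dots,\theta_{J-1}\ge0$ have sum at most $1$, and put $v=\sum_j2^j\theta_j$. Let $M\ge2^{J+2}$ be a power of two, and fix a horizon $t$. There is a finite-dimensional affine problem satisfying Assumption 1 and $\frac1n\sum_iL_i^2\le\bar L^2$ with the following property.*

*Take any batch sequence and any nondecreasing integer clock $\tau$ with $\tau(0)=0$ and $\tau(t)\le M/8$. Suppose that for all $j<J$ and $0\le s\le t$ there is $y\in H$ with $\theta_j\|y\|\le1/(200\sqrt J)$ and*

$$\langle y,h_i\rangle=1\quad\text{for all }i\in S_{s'}\text{ such that }s'>s\text{ and }\tau(s')-\tau(s)<2^{j+1}-1. \tag{7}$$

*Then every $x\in\mathcal K_t\cap\mathcal C$ has $\operatorname{Gap}(x)\ge\bar LvD^2/(6400M)$.*

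*Proof. The operators.* Let $\phi_{j,q}\in\mathbb R^M$ be the indicator of $(2^j(q-1),2^jq]$, scaled to unit norm. Set it to zero if this interval is not contained in $[1,M]$. Define

$$T_j=\sum_q\phi_{j,q+1}\phi_{j,q}^\top,\qquad A=\sum_j\theta_j(I-T_j),\qquad\psi_{j,q}=\phi_{j,q}-\phi_{j,q+2}.$$

Since $\|T_j\|\le1$, the matrix $A$ is monotone and $\|A\|\le2$.

A *link* is a pair $\ell=(j,q)$ with $1\le q<M/2^j$. Put $P_\ell=\psi_{j,q-1}\psi_{j,q}^\top$. This matrix kills vectors supported before $\mathrm{in}(\ell)=2^j(q-1)+1$. Its range is supported at or before $\mathrm{out}(\ell)=2^j(q+1)$. Its only part below the diagonal is $-\phi_{j,q+1}\phi_{j,q}^\top$. Consequently,

$$A^\circ=A-\sum_\ell\theta_jP_\ell$$

is upper triangular.

Give each link a copy $\mathcal F_\ell$ of $\bigoplus_{k\ge0}H^{\otimes k}$, with degree-zero unit vector $\Omega_\ell$. Let $C_\ell(h_i)$ act on this factor by $z\mapsto h_i\otimes z$, and put $R_{\ell,i}=\theta_jI+C_\ell(h_i)$. On $\mathbb R^M\otimes\bigotimes_\ell\mathcal F_\ell$, with $\Omega=\bigotimes_\ell\Omega_\ell$, define

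$$\frac{200}{\bar L}A_i=A\otimes I+\sum_\ell P_\ell\otimes C_\ell(h_i)=A^\circ\otimes I+\sum_\ell P_\ell\otimes R_{\ell,i},$$

$$x^*=\frac D{\sqrt M}\mathbf 1\otimes\Omega,\qquad\mathbf c=\frac{\bar L}{200}(A\otimes I)x^*.$$

Because $\bar h=0$, we have $F(x)=\frac{\bar L}{200}(A\otimes I)(x-x^*)$. This operator is monotone, and $x^*\in\mathcal C$ is a solution. The vector $\mathbf c$ is supported on the first $2^{J-1}\le M/8$ positions.

Compress each $\mathcal F_\ell$ to degrees at most $t$. This makes the problem finite-dimensional, does not increase the Lipschitz constants, and leaves $\mathcal K_t$ unchanged. We may therefore analyze $\mathcal K_t$ in the full space.

*Lipschitz constants.* We claim that $\sum_{j,q}\langle\psi_{j,q},x\rangle^2\le14^2\|x\|^2$. View $x\in\mathbb R^M$ in $\ell_2(\mathbb Z)$ and take its orthogonal Haar decomposition $x=\sum_{l\ge0}x_l$. Here $x_l$ is constant on dyadic intervals of length $2^l$ and sums to zero on those of length $2^{l+1}$.

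At scale $j$, the terms with $l<j$ contribute nothing. For $l\ge j$, only the jumps of $x_l$ contribute, and their squares sum to at most $4\cdot2^{-l}\|x_l\|^2$. The scale-$j$ coefficients of $x_l$ thus have $\ell_2$ norm at most $4\cdot2^{(j-l)/2}\|x_l\|$. Young's convolution inequality proves the claim, since $4/(1-2^{-1/2})<14$.

Factoring the sum through the links gives $\|\sum_\ell P_\ell\otimes C_\ell(h_i)\|\le196\|h_i\|$. Hence $L_i\le\bar L(2+196\|h_i\|)/200$, as required.

*The reachable subspace.* We build a finite tree of orthogonal decompositions. A node carries a subspace $W=\bigotimes_\ell W_\ell$ and an integer *front* $\rho$. At the root, all $W_\ell=\mathcal F_\ell$ and $\rho=M/8$.

At time $s=0,\dots,t$, repeat the following on each branch while an untested link $\ell=(j,q)$ has $\mathrm{in}(\ell)\le\rho$.

- Let $Z$ be the closed span of the ranges of $R_{\ell,i}$, over the indices $i$ in (7).
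- Test $\ell$ by splitting $\mathcal F_\ell=Z\oplus Z^\perp$.
- In the *open* child, set $W_\ell=Z$ and $\rho\leftarrow\max\{\rho,\mathrm{out}(\ell)\}$. In the other child, set $W_\ell=Z^\perp$.

Before time $s+1$, increase every front by $\tau(s+1)-\tau(s)$. Let $\mathbb R^{\le\rho}$ denote the vectors supported at or before $\rho$. Let $\mathcal N_s$ be the sum of $\mathbb R^{\le\rho}\otimes W$ over the leaves after the tests at time $s$.

We claim that $\mathcal K_s\subseteq\mathcal N_s$. The spaces $\mathcal N_s$ increase and contain $\mathbf c$. Take $x\in\mathbb R^{\le\rho}\otimes W$ at time $s$, and $i\in S_{s+1}$. The term $A^\circ\otimes I$ preserves this subspace, and untested links kill $x$.

Suppose that $\ell$ was tested at time $s_0\le s$, at an ancestor with subspace $W'$. Then

$$(P_\ell\otimes R_{\ell,i})x\in\mathbb R^{\le\mathrm{out}(\ell)}\otimes W'.$$

If $\tau(s+1)-\tau(s_0)<2^{j+1}-1$, this vector lies in the open child, whose front is at least $\mathrm{out}(\ell)$. Otherwise, every descendant of $W'$ has front at least $\mathrm{in}(\ell)+2^{j+1}-1=\mathrm{out}(\ell)$ at time $s+1$. In both cases the vector belongs to $\mathcal N_{s+1}$, which proves the claim.

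*Most fronts are slow.* The numbers $\|\Pi_W\Omega\|^2$ form a probability distribution on the leaves. Under it, a test is open with conditional probability $\|\Pi_Z\Omega_\ell\|^2$.

For $y$ as in (7), the vector $z=\sum_{k\ge0}(-\theta_jy)^{\otimes k}$ satisfies

$$R_{\ell,i}^*z=\theta_j(1-\langle y,h_i\rangle)z=0,\qquad\langle z,\Omega_\ell\rangle=1,\qquad\|z\|^2=(1-\theta_j^2\|y\|^2)^{-1}.$$

So $z\in Z^\perp$, and the open probability is at most $\theta_j^2\|y\|^2\le1/(40000J)$.

Scale $j$ has at most $M/2^j$ links, and each advances the front by at most $2^{j+1}$. The expected total advance from open links is therefore at most $M/20000$. A front beyond $M/2$ at time $t$ needs an advance greater than $M/4$ from open links. This has probability at most $1/5000$.

Write $x\in\mathcal K_t$ by positions as $(x_1,\dots,x_M)$. The vector $x_k$ lies in the sum of the leaves with $\rho\ge k$. Hence

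$$|\langle x_k,\Omega\rangle|\le\|x_k\|/48\qquad(k>M/2). \tag{8}$$

*The gap.* Put $\nu_k=(k-M/2)_+/M$ and $u=\frac D{\sqrt M}(\mathbf 1-\nu)\otimes\Omega\in\mathcal C$. For $k>M/2$, the number $((I-T_j)\nu)_k$ is $\nu_k$ minus the average of $\nu$ over the preceding interval of length $2^j$. Therefore:

- $(A\nu)_k=0$ for $k\le M/2$;
- $0\le(A\nu)_k\le3v/(2M)$ for all $k$;
- $(A\nu)_k\ge v/(2M)$ for $k>3M/4$.

Using $\nu_k\le1/2$, (8) and $\|x\|\le D$, we obtain

$$\langle F(u),x-u\rangle=\frac{\bar LD}{200\sqrt M}\sum_k(A\nu)_k\Big(\frac{D(1-\nu_k)}{\sqrt M}-\langle x_k,\Omega\rangle\Big)\ge\frac{\bar LvD^2}{200M}\Big(\frac1{16}-\frac1{32}\Big).$$

This is the stated bound. ∎

**Lemma 5.** *Fix an affine problem as above on a finite-dimensional space $\mathcal E$, an algorithm, a horizon $t$ and $\eta>0$. There is a random problem with the same constants, independent of the batches, such that the following holds with probability at least $0.9$. If the algorithm stops within $t$ rounds, its gap is at least*

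$$\min\{\operatorname{Gap}(z):z\in\mathcal K_t\cap\mathcal C\}-\eta,$$

*where the minimum refers to the original problem.*

*Proof.* On $\mathcal E\otimes\mathbb R^r$, use the terms

$$\tilde F_i(x)=O\big[(A_i\otimes I)O^\top x-\mathbf c\otimes e\big].$$

Here $e$ is a fixed unit vector and $O$ is a Haar-distributed orthogonal map. Fix the batches and the algorithm's randomness, and truncate the run at round $t$. It uses at most $Q$ points, including the output, with $Q$ independent of $r$.

Expose $O$ gradually on a growing subspace $Y$. For each new point $x$, the component of $O^\top x$ orthogonal to $Y$ has a uniform direction in $Y^\perp$. Generate this direction by projecting a fresh standard Gaussian vector, and add it to $Y$. After treating all points of a round, expose $O$ on the bracketed answers and add them to $Y$.

Each of the $Q$ Gaussian vectors has $\dim\mathcal E$ slices in $\mathbb R^r$. Let $G$ be the span of all these slices. By induction, after round $s$,

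$$Y\subseteq\mathcal K_s\otimes e+\mathcal E\otimes G.$$

The output $x$ satisfies $O^\top x\in\mathcal K_t\otimes e+\mathcal E\otimes G$ as well. Moreover, $\mathbb E\|\Pi_Ge\|^2\le Q\dim\mathcal E/r$.

Let $e'$ be the normalized projection of $e$ onto $G^\perp$, and define the isometry $\iota z=O(z\otimes e')$. We may assume $\|x\|\le D$, since otherwise the gap is infinite. Then $\iota^\top x\in\mathcal K_t\cap\mathcal C$. Also $\|\tilde F(\iota u)-\iota F(u)\|=\|\mathbf c\|\|e-e'\|$.

Restricting the supremum in the gap to points $\iota u$ shows that the gap of $x$ is at least

$$\operatorname{Gap}(\iota^\top x)-2D\|\mathbf c\|\|e-e'\|.$$

Take $r$ large. ∎

**Lemma 6.** *If $\varepsilon\le\bar LD^2/128$, then $N(\varepsilon)\ge t_{\rm cov}/20$.*

*Proof.* Put $t=\lfloor t_{\rm cov}/2\rfloor$. Restarting after $t$ rounds gives $t_{\rm cov}\le t+\mathbb P(U_t\ne[n])\,t_{\rm cov}$. Hence $\mathbb P(U_t\ne[n])\ge1/2$.

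In dimension one, take

$$F_i(x)=\bar L\big(x-x^*-\lambda(Z_i-\bar Z)\big).$$

Here $x^*=\pm D/2$ has a uniform sign and the $Z_i$ are independent standard Gaussians. On any proper subset of indices, $(Z_i-\bar Z)$ is a nondegenerate Gaussian vector. As $\lambda\to\infty$, the terms in that subset have laws under the two signs whose total variation distance tends to zero.

An algorithm with at most $t_{\rm cov}/20$ expected rounds stops by round $t$ with probability at least $0.9$. For large $\lambda$, its output therefore satisfies $xx^*\le0$ with probability at least $1/4-1/10-o(1)>1/8$. On this event, the point $u=x^*+\frac D4\operatorname{sgn}(x-x^*)$ gives gap at least $\bar LD^2/16$. The gap is always nonnegative, so its expectation exceeds $\varepsilon$. ∎

*Proof of Theorem 2.* Consider an algorithm with accuracy $\varepsilon$ and at most $N$ expected rounds. By Lemma 6, $N\ge t_{\rm cov}/20$. Put $t=\lfloor10N\rfloor$, so the algorithm stops by round $t$ with probability at least $0.9$.

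Choose an admissible triple with $(t_0+1)\theta\ge\Phi/2$. Cut the batch sequence into epochs. An epoch ends as soon as the union $U$ of its batches has $d_h(U)<\theta$. Let $\tau(s)$ count the epochs completed by round $s$.

The epoch lengths are independent and identically distributed. Each is at least $t_0+1$ with probability at least $1/2$. Wald's identity for the lengths truncated at $t_0+1$ gives

$$\mathbb E\tau(t)\le\frac{2t}{t_0+1}+1.$$

Since $t_0+1\le2t_{\rm cov}\le40N$, there is a power of two $M=O(N/(t_0+1))$, with $M\ge8$, such that $\mathbb P(\tau(t)\le M/8)\ge0.9$.

Apply Lemma 4 with $J=1$, $\theta_0=\theta/200$ and the family $h-\bar h$. The batches in (7) belong to an unfinished epoch. If there are none, take $y=0$. Otherwise their union $U$ has $d_h(U)\ge\theta$. Let $h^\perp$ be the component of $\bar h$ orthogonal to $\operatorname{span}\{h_i:i\in U\}$. Then $y=-h^\perp/\|h^\perp\|^2$ satisfies $\langle y,h_i-\bar h\rangle=1$ on $U$ and $\|y\|\le1/\theta$.

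By Lemmas 4 and 5, with probability at least $0.7$ the gap is $\Omega(\bar L\theta D^2/M)$. Thus $\varepsilon=\Omega(\bar L\Phi D^2/N)$. Lemma 3 and $\Phi\ge1$ finish the proof. ∎

## Appendix C. Proof of Theorem 3

Write indices as pairs $(r,c)$. For one batch, put $\omega_r=m\mathbf 1\{r\text{ is the chosen row}\}-1$, and define $\omega'_c$ in the same way for columns. These variables have mean zero. For fixed vectors $Z(1),\dots,Z(m)$,

$$\mathbb E\Big\|\frac1m\sum_r\omega_rZ(r)\Big\|^2\le\frac1m\sum_r\|Z(r)\|^2. \tag{9}$$

Average $\omega$ and $\omega'$ over $t$ batches. Then $a_{(r,c)}=(1-\bar\omega_r\bar\omega'_c)/n$ is a $t$-rule. Applying (9) to rows and to columns gives $\sigma(t)\le1/t$. Hence $\Gamma_*\le1$.

*Lower bound.* For $m<4$, use Theorem 2. Otherwise, let $J=\lfloor\log_2m\rfloor-1$ and $\varphi_r=e_r-\frac1m\mathbf 1\in\mathbb R^m$. The family

$$h_{(r,c)}=(\varphi_r,\ \varphi_c,\ \varphi_r\otimes\varphi_c)/\sqrt3$$

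has mean zero and norm at most one.

Take any $s\le m/2$ batches, with row set $R$ and column set $R'$. The vector $y_R=\mathbf 1_R/(1-|R|/m)$ satisfies $\|y_R\|^2\le4s$ and $\langle y_R,\varphi_r\rangle=1$ for $r\in R$. Put

$$y=\sqrt3\,(y_R,\ y_{R'},\ -y_R\otimes y_{R'}).$$

Then $\|y\|\le9s$, and

$$\langle y,h_{(r,c)}\rangle=1-(1-\langle y_R,\varphi_r\rangle)(1-\langle y_{R'},\varphi_c\rangle).$$

This equals $1$ on every observed cell.

Condition (7) therefore holds for every batch sequence, with $\tau(s)=s$ and $\theta_j=2^{-j}/(3600\sqrt J)$. These choices give $v=\sqrt J/3600$.

Consider an algorithm with accuracy $\varepsilon$ and at most $N$ expected rounds. By Lemma 6, $N\ge t_{\rm cov}/20\ge m/40$. Let $M$ be the least power of two that is at least $80N$. Then $M\ge2m\ge2^{J+2}$. Lemmas 4 and 5 with $t=\lfloor10N\rfloor$ give $\varepsilon=\Omega(\sqrt J\,\bar LD^2/N)$.

*Upper bound.* Return to $K=2^J$ and take $L=\bar L$. We change the estimates in Algorithm 1 at the levels $j<J_0=\min\{J,\lceil\log_2n\rceil\}$.

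At iteration $k\in B_{j,q}$, replace $G_{j,q}$ by

$$\frac1n\sum_{r,c}(1-\omega_r\bar\omega'_c)f^{j,q}_{(r,c)}.$$

Here $\omega$ comes from the current batch. The average $\bar\omega'$ comes from the first $\lceil2^{j-1}\rceil$ batches of $B_{j,q-1}$, which we call the window. The estimate uses only the current row and the columns of the window, so it is computable. For $q\le1$ it is zero.

The total error of these levels at iteration $k$ is

$$\xi^k=-\frac1m\sum_r\omega_r\sum_{j<J_0}Z_j(r),\qquad Z_j(r)=\frac1m\sum_c\bar\omega'_cf^{j,q_j}_{(r,c)}.$$

It has mean zero given the history before iteration $k$.

The window of level $j$ consists of iterations $k'$ with $2^{j-1}<k-k'<2^{j+1}$. Windows of levels with equal parity are therefore disjoint, and coarser windows come first. Each $Z_j$ has mean zero given the history before its window. Hence the $Z_j$ of equal parity are orthogonal in expectation.

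Using (9) twice and then Lemma 2, we get

$$\Xi:=\sum_k\mathbb E\|\xi^k\|^2\le2\sum_k\sum_{j<J_0}2^{1-j}\,\mathbb E\|f^{j,q_j}\|_n^2\le25\bar L^2\sum_{j<J_0}\mathbb EV_j.$$

Put $\lambda=\bar L\sqrt{J_0}$. Splitting $u-x^{k+1}$ at $x^0$ and $x^k$, these errors contribute to Lemma 1 at most

$$\sqrt\Xi\,\big(D+\sqrt{\mathbb EV_0}\big)\le\frac\Xi\lambda+\frac\lambda2(D^2+\mathbb EV_0).$$

The errors $\zeta^k$ are still bounded by (6), with $s_0\le\bar L$. The levels $j\ge J_0$ are still bounded by (5). At these levels $2^j\ge m^2$, while $p\ge1/m$. Hence (3) gives

$$\sum_{J_0\le j<J}s_j\le\bar L\sum_{j\ge0}2^{j+1}e^{-2^{j/2}/2}=O(\bar L).$$

Choose

$$\beta_j=\frac{50\bar L}{\sqrt{J_0}}+(\lambda+8\bar L)\mathbf 1\{j=0\}\quad(j<J_0),\qquad\beta_j=20s_j\quad(j\ge J_0).$$

Every $\mathbb EV_j$ then has a nonpositive total coefficient in Lemma 1, and $\sum_j\beta_j=O(\bar L\sqrt{\log n})$. Thus $\mathbb E\operatorname{Gap}(\bar x^K)=O(\sqrt{\log n}\,\bar LD^2/K)$ after $t_{\rm cov}+K$ expected rounds. ∎
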